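# ON THE SOLUTIONS AND THE PARETO FRONTIERS OF CONCAVE POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $g_i(x)\le 0$ in which the $g_i$ are polynomials, concave on the whole space. A solvable system with rational data has a solution in a number field with exactly one real embedding, and every such field can be forced. The attained minimum values of rational concave polynomials under such constraints are exactly the real algebraic numbers which exceed all their other real conjugates. We also determine, locally and outside a nowhere dense set of points, the algebraic hypersurfaces with positive normal that occur as Pareto frontiers of problems with concave polynomial criteria and constraints. Quadratic constraints suffice in all the converse statements. Applications are given to packing and to the representation of convex bodies.

*Key words.* Vector Optimization, concave minimization, reverse convex constraints, Pareto frontier, algebraic universality, sums of squares.

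## 1. Introduction

Relaxation and penalization turn a binary problem into a concave one [5, 14], and Antoni and Giannessi [2] extended this equivalence to vector problems. The transformation is useful because concave problems have a special structure. A concave function attains its minimum over a polytope at a vertex, which is a rational point if the data are rational. Tuy's method [18] rests on this fact.

With several criteria the picture changes. It is shown in [2, Theorem 5 and Examples 5, 6] that one vector minimum point is a vertex, while others may lie in the interior. This raises the question of what structure survives. Which numbers, and which Pareto frontiers, can a concave vector problem produce?

Hillestad and Jacobsen [7] proved that a compact set defined by differentiable concave inequalities has a polytope as its convex hull. Vavasis [19] proved that a solvable rational system of linear inequalities and one quadratic inequality has a rational solution. With more nonlinear inequalities rationality fails [3], and the algebraic degree of generic optima is computed in [12]. General polynomial systems, and many geometric ones, are algebraically universal: they can force arbitrary real algebraic numbers [1, 11]. Miltzow and Schmiermann [10] showed that linear constraints together with one convexly and one concavely curved constraint are already complete for the existential theory of the reals. They asked for rigorous support for the idea that concave constraints alone form a class of their own.

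We answer the two questions above for polynomials that are concave on the whole space, which includes all concave quadratics.

* With rational data, the fields which can be forced are exactly the number fields with one real embedding. Thus $\sqrt[3]2$ can be forced and $\sqrt2$ cannot. The attained minimum values are exactly the algebraic numbers which are the largest real root of their minimal polynomial (Theorems 1 and 6).
* Let a piece of an irreducible hypersurface, with positive normal, be part of a Pareto frontier. Then its tangent hyperplanes support all the regular real points of the hypersurface, however distant. For rational data, the directions in which the piece is a cylinder also form a rational subspace. Outside a nowhere dense set these conditions are locally sufficient, with linear criteria and concave quadratic constraints (Theorems 3–5).
* The largest possible minimum distance among $N$ points of a rational polytope is the least positive root of its minimal polynomial (Corollary 3).

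So these systems are not algebraically universal, and Theorem 6 measures the failure exactly. We make no claim about the complexity question of [10].

The necessary conditions combine the linearization property used in [7] with the classical fact that real embeddings extend to extensions of odd degree. The converse builds a lifting out of sums of squares. That idea comes from the semidefinite representations of Lasserre [8] and Helton and Nie [6], and we use a theorem of Scheiderer [15] to carry it out.

Throughout, $k$ is a subfield of $\mathbf R$, $\|\cdot\|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. The words *concave* and *convex*, applied to a polynomial, always refer to the whole space. A point $z'\in\mathbf R^\ell$ is a *real conjugate* of $z\in\mathbf R^\ell$ over $k$ if $z'=\sigma(z)$ for some $k$-embedding $\sigma:k(z)\to\mathbf R$. The coordinates of $z$ may be transcendental.

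## 2. Concave systems

A *concave system over $k$* is a system

$$g_i(x)\le 0,\qquad i=1,\dots,m,\quad x\in\mathbf R^n, \tag{2.1}$$

where the $g_i\in k[x]$ are concave. Affine inequalities and equations are special cases. Let $T$ be the set of solutions. A set $\pi(T)$, where $\pi:\mathbf R^n\to\mathbf R^\ell$ is linear with coefficients in $k$, is called an *image over $k$*. It is a *quadratic image* if $T$ is compact and all the $g_i$ have degree at most 2.

For $J\subseteq\{1,\dots,m\}$ put

$$\Lambda_J:=\{d:\ \langle\nabla g_i(x),d\rangle=0\quad\forall x\in\mathbf R^n,\ \forall i\in J\}.$$

This subspace is defined by linear equations over $k$.

**Lemma 1.** *(i) Let $x\in T$, and let $I$ be the set of indices active at $x$. If $\langle\nabla g_i(x),d\rangle\le0$ for all $i\in I$, then $x+td\in T$ for small $t\ge0$. The hypothesis holds for $d=x-x'$ whenever $g_i(x')=0$ for all $i\in I$.*

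*(ii) If the $g_i$, $i\in J$, are constant on a segment $[x,x+d]$, then $d\in\Lambda_J$.*

*Proof.* Both claims in (i) follow from the inequality $g_i(y)\le\langle\nabla g_i(x),y-x\rangle$, valid for $i\in I$. In (ii), the polynomial $g_i$ is constant on the line $x+\mathbf Rd$. For $y\in\mathbf R^n$, $t\in\mathbf R$ and $0<s<1$, concavity gives

$$g_i\big((1-s)y+s(x+td/s)\big)\ge(1-s)g_i(y)+s\,g_i(x).$$

Letting $s\downarrow0$ we get $g_i(y+td)\ge g_i(y)$ for all $y$ and $t$, and hence equality. □

**Theorem 1.** *Let (2.1) be a concave system over $k$, of degree at most $\delta$, in which at most $r$ inequalities are not affine ($\delta,r\ge1$). Suppose that it has a solution with coordinates in a field $K$, where $k\subseteq K\subseteq\mathbf R$. Then it has a solution $x\in K^n$ which is algebraic over $k$ and has no other real conjugate over $k$. The degree $[k(x):k]$ is odd and at most $\delta^{r-1}$.*

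*Proof.* Choose $x\in T\cap K^n$ whose set $I$ of active indices has the fewest elements. The orthogonal projector $\Pi$ onto $\Lambda_I$ has coefficients in $k$. Small translations along $\Lambda_I$ preserve feasibility and the active set, so we may assume that $\Pi x\in k^n$.

The cone $D:=\{d:\langle\nabla g_i(x),d\rangle\le0,\ i\in I\}$ is generated by vectors of $K^n$. If $d$ is one of them and $t>0$ is small and rational, then $x+td\in T\cap K^n$. By the choice of $x$, all $g_i$, $i\in I$, vanish at these points, and therefore on the whole line. Lemma 1(ii) gives $D\subseteq\Lambda_I$.

Let $A$ be the affine space of the points $y$ such that $\Pi y=\Pi x$ and $g_i(y)=0$ for the affine $g_i$ with $i\in I$. It is defined over $k$, and its space of directions $A_0$ satisfies

$$D\cap A_0=\{0\}. \tag{2.2}$$

If $A_0=\{0\}$, then $x\in k^n$ and we are done. Otherwise put $n_0:=\dim A_0$. By (2.2), the differentials at $x$ of the non-affine active $g_i$ positively span the dual of $A_0$. Hence $n_0\le r-1$, and $x$ is a nonsingular zero on $A$ of $n_0$ of these polynomials. It follows that $x$ is algebraic over $k$. All its conjugates are nonsingular zeros of the same equations, so Bézout's theorem gives $[k(x):k]\le\delta^{r-1}$.

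A real conjugate $x'$ lies in $A$ and satisfies $g_i(x')=0$ for $i\in I$. By Lemma 1(i) and (2.2), $x'=x$. The non-real conjugates come in pairs, so the degree is odd. □

**Remark 1.** Let $k=\mathbf Q$. A solvable concave system has a rational solution if $r=1$, as the vertex property suggests, and also if $r=\delta=2$. For any $r$ and $\delta$, it has a rational solution as soon as it has a totally real one, or one constructible by ruler and compass. The next example shows that the bound 3, which Theorem 1 gives for three quadratics, is attained.

**Example 1.** The polynomials

$$g_1=-x_1^2+x_1x_2-x_2^2+2x_1+x_2-2,\qquad g_2=g_1+x_2-x_1^2,\qquad g_3=g_2+x_1x_2-2$$

are strictly concave and vanish at $\bar x=(a,a^2)$, where $a=\sqrt[3]2$. Their gradients at $\bar x$ span the plane and satisfy

$$(2-a^2)\nabla g_1+(a^2-a)\nabla g_2+(a-1)\nabla g_3=0,$$

with positive coefficients. Hence $\bar x$ is the only solution of (2.1) in a small rational square around it.

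**Theorem 2.** *Let $S$ be an image over $k$, let $z\in S$, and let $z'$ be a real conjugate of $z$ over $k$. Then*

$$z+t(z-z')\in S\qquad\text{for all small }t\ge0. \tag{2.3}$$

*Proof.* Let $S=\pi(T)$ and $z'=\sigma(z)$. The set $T\cap\pi^{-1}(z)$ is defined by a concave system over $k(z)$. By Theorem 1 it contains a point $x$ of odd degree over $k(z)$. Take a primitive element of $k(z,x)$ over $k(z)$ and apply $\sigma$ to the coefficients of its minimal polynomial. The result has odd degree, hence a real root. So $\sigma$ extends to an embedding of $k(z,x)$ in $\mathbf R$.

The point $x':=\sigma(x)$ satisfies $\pi(x')=z'$, and $g_i(x')=0$ whenever $g_i(x)=0$. Now apply Lemma 1(i). □

**Remark 2.** For the convex system $g_i(x)\ge0$, Theorem 2 holds with $z+t(z'-z)$ in (2.3). To see this, choose $x$, $I$ and $A$ as in the proof of Theorem 1, with $K=\mathbf R$. If $x'\in A$ is a real zero of all $g_i$, $i\in I$, then the segment from $x$ to $x'$ is initially feasible. The minimality of $I$ and Lemma 1(ii) give $x'-x\in\Lambda_I$, and so $x'=x$.

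Thus $x$ is the only real zero of a system of equations over $k$. It is algebraic over $k$ by Tarski's principle, and has odd degree as before. The proof of Theorem 2 then applies, with the segment in place of the opposite ray.

## 3. The case of a smooth boundary

From now on $k$ is $\mathbf Q$ or $\mathbf R$. Let $f\in k[z_1,\dots,z_\ell]$ be irreducible over $k$, and put

$$Z:=\{z\in\mathbf R^\ell:\ f(z)=0,\ \nabla f(z)\ne0\}.$$

A polynomial over $k$ which vanishes on a non-empty open subset of $Z$ is divisible by $f$, because the common zeros of coprime polynomials have dimension at most $\ell-2$.

Fix $p\in Z$, let $\Gamma$ be a small connected neighbourhood of $p$ in $Z$, and put

$$\Lambda:=\{d:\ \langle\nabla f(z),d\rangle=0\quad\forall z\in\Gamma\}.$$

By analyticity, $\Lambda$ does not depend on the choice of $\Gamma$. For $z\in\Gamma$, let $N(z)$ be the kernel of the *curvature form*, that is, of the restriction of $\nabla^2f(z)$ to the tangent hyperplane. Then $\Lambda\subseteq N(z)$. We call $z$ *ordinary* if $N(z)=\Lambda$. In particular, a point with nondegenerate curvature form is ordinary, and then $\Lambda=\{0\}$.

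Consider the following conditions at $p$.

(H$_1$) For $\Gamma$ small enough, $\langle\nabla f(z),z'-z\rangle\le0$ for all $z\in\Gamma$ and all $z'\in Z$.

(H$_2$) $\Lambda$ has a basis in $k^\ell$.

The second is automatic if $k=\mathbf R$ or $\Lambda=\{0\}$.

**Theorem 3.** *If an image over $k$ coincides with $\{f\ge0\}$ near $p$, then* (H$_1$) *and* (H$_2$) *hold. Whenever* (H$_1$) *holds, the ordinary points are open and dense in a neighbourhood of $p$ in $Z$.*

*Proof.* Let $S=\pi(T)$ be the image, and let $k_0$ be the countable field generated by the coefficients of $f$, $\pi$ and the $g_i$. Call $z\in Z$ *generic* if every polynomial over $k_0$ vanishing at $z$ is divisible by $f$. By Baire's theorem, generic points are dense in $Z$. Any two of them are real conjugates over $k_0$. For generic $z\in\Gamma$ and $z'\in Z$, Theorem 2 gives $f(z+t(z-z'))\ge0$ for small $t\ge0$. Hence $\langle\nabla f(z),z'-z\rangle\le0$, and (H$_1$) follows by continuity.

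For (H$_2$), fix $z\in\Gamma$ and put $\nu:=\nabla f(z)$. The manifold $\Gamma$ is locally invariant under translation along $\Lambda$. So it contains a neighbourhood $U$ of $z$ in $z+\Lambda$, on which $\nabla f$ is a positive multiple of $\nu$. Let $x\in T$ with $\pi x\in U$. Every $d$ as in Lemma 1(i) satisfies $\langle\nu,\pi d\rangle\ge0$. By Farkas' lemma,

$$\pi^T\nu+\sum_{i\in J(x)}\lambda_i\nabla g_i(x)=0,\qquad\lambda_i>0, \tag{3.1}$$

for some set $J(x)$ of active indices. Finitely many proper affine subspaces cannot cover $U$. Hence, for some $J$, the points $\pi x$ with $J(x)=J$ affinely span $z+\Lambda$.

Let $J(x)=J(x')=J$. By (3.1), the concave function $\langle\nu,\pi(\cdot)\rangle+\sum_{i\in J}\lambda_ig_i$ is maximal at $x$. On $[x,x']$ its first term is constant and each $g_i$, $i\in J$, is nonnegative. Therefore these $g_i$ vanish on the segment, and $x'-x\in\Lambda_J$. Together with (3.1) this gives

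$$\Lambda\subseteq\pi(\Lambda_J)\subseteq\nu^\perp .$$

So the smallest subspace defined over $k$ that contains $\Lambda$ is orthogonal to $\nabla f(z)$ for every $z\in\Gamma$. It must equal $\Lambda$.

Finally, assume (H$_1$). Then $\Gamma$ can be taken to be the graph of a convex analytic function $\chi$ on a ball. The Hessian of $\chi$ has maximal rank on an open dense set. Let $z$ lie over a point of this set. The corresponding level set of $\nabla\chi$ is convex, and $\chi$ is affine on it. Locally it is a manifold tangent to the kernel of the Hessian. Hence, for $d\in N(z)$, $\Gamma$ contains a segment through $z$ with direction $d$.

All but finitely many points of the line $z+\mathbf Rd$ then belong to $Z$. By (H$_1$), this line lies on one side of every tangent hyperplane of $\Gamma$, so $d\in\Lambda$. Thus the ordinary points are exactly the points of maximal rank. □

The converse uses two published results.

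**(P)** (Positivstellensatz; see [13, Sect. 4.2].) If $a\in k[x]$ is positive on the real zero set of an ideal of $k[x]$, then $\sigma_0a\equiv1+\sigma_1$ modulo that ideal, where $\sigma_0,\sigma_1$ are sums of squares in $k[x]$.

**(S)** (Scheiderer [15, Example 3.18]; see also [9, Sect. 9.5].) Let $\Delta=\{y:\omega_1(y)\ge0,\ \omega_2(y)\ge0\}$, where $\omega_1\in\mathbf R[y]$ and $\omega_2=\text{const}-\|y\|^2$. Let $F\in\mathbf R[y]$ be nonnegative on $\Delta$, with a single zero there, at which $\omega_1,\omega_2>0$ and $\nabla^2F$ is positive definite. Then $F=\sigma_0+\sigma_1\omega_1+\sigma_2\omega_2$, where the $\sigma_i$ are sums of squares in $\mathbf R[y]$.

Let $\mathcal A$ be the ring of functions on $Z$ of the form $a/b$, with $a,b\in k[z]$ and $b$ nowhere zero on $Z$.

**Lemma 2.** *An element of $\mathcal A$ which is positive on $Z$ is a sum of squares in $\mathcal A$.*

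*Proof.* Let the element be $a/b$. Apply (P) to $ab$ and the ideal $(f,\ \tau\|\nabla f\|^2-1)$ of $k[z,\tau]$, and substitute $\tau=\|\nabla f\|^{-2}$. We obtain $\sigma_0ab=1+\sigma_1$ in $\mathcal A$. Hence $\sigma_0$ is nowhere zero on $Z$, and $a/b=\sigma_0(1+\sigma_1)/(\sigma_0b)^2$. □

**Lemma 3.** *Put $L(z):=\langle\nabla f(p),p-z\rangle$, and suppose that for some $\gamma>0$*

$$L(z)\ge\gamma\min\{\|z-p\|,\|z-p\|^2\}\qquad\forall z\in Z. \tag{3.2}$$

*Then there are $u(\cdot)\in\mathcal A^M$ and convex polynomials $q_0,\dots,q_M\in k[z,u]$ of degree at most 2 which vanish on $W:=\{(z,u(z)):z\in Z\}$. At $\bar w:=(p,u(p))$ their gradients are linearly independent, and*

$$(\nabla f(p),0)=\sum_{i=0}^M\lambda_i\nabla q_i(\bar w)\qquad\text{with all }\lambda_i>0. \tag{3.3}$$

*Proof.* Identities with real coefficients will be established in $\mathcal A_{\mathbf R}:=\mathbf R\otimes_k\mathcal A$. For $k=\mathbf Q$ this is stronger than equality on $Z$, and the stronger form is needed in Step 4.

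*Step 1: bounded coordinates.* By (3.2), $L\ge\gamma(\|z-p\|-1)$ on $Z$. Take a large multiple of $L$, add a constant, and approximate the coefficients by rationals. This gives a rational affine function $L_0$ with $L_0\ge2+\|z\|$ on $Z$. Lemma 2, applied to $L_0-1$, yields

$$L_0=a_0^2+\dots+a_s^2,\qquad a_0=1,\quad a_j\in\mathcal A.$$

The functions $v_i:=z_i/L_0$ and $v_{ij}:=a_ia_j/L_0$ are bounded on $Z$. Let $v$ be the vector of all of them, let $\bar v:=v(p)$, and let $Y$ be the compact closure of $v(Z)$.

Note that $z_i=v_i/v_{00}$. Substitute this into the equations $f(z)=0$ and $v_{ij}=(a_ia_j/L_0)(z)$, and clear denominators. We obtain polynomials $\psi_j\in k[v]$ which vanish on $Y$, have independent gradients at $\bar v$, and define the manifold $v(\Gamma)$ near $\bar v$.

We have $L/L_0=\tilde L(v)$ for a real linear form $\tilde L$. By (3.2), $\tilde L$ is positive on $Y\setminus\{\bar v\}$, and its restriction to $v(\Gamma)$ has a nondegenerate minimum, equal to 0, at $\bar v$. With the Lagrange multipliers $\mu_j$ and a large $\rho$, the polynomial

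$$F:=\tilde L-\sum_j\mu_j\psi_j+\rho\sum_j\psi_j^2$$

has zero gradient and positive definite Hessian at $\bar v$. Hence there is an open set $O\supseteq Y$ on which $F>0$ except at $\bar v$.

*Step 2: a sum of squares on a sphere.* Choose a positive integer $R$ with $R^2>1+\max_Y\|v\|^2$. By the Weierstrass theorem there is $h\in\mathbf Q[v]$ with $|h|<1$ on $Y$ and $h>R$ on $\{\|v\|\le R\}\setminus O$. Then $\omega:=R^2-\|v\|^2-h^2$ is positive on $Y$, and $\{\omega\ge0\}\subseteq O$. By Lemma 2, $\omega(v)=\sum b_j^2$ in $\mathcal A$. The vector $y:=(v,h(v),b)$ satisfies $\|y\|^2=R^2$ in $\mathcal A$. Put $\bar y:=y(p)$.

Each new coordinate of $y$ is a rational function of $v$ whose denominator is nonzero at $\bar v$. Clearing that denominator gives one more polynomial $\psi'_j\in k[y]$ vanishing on $y(Z)$. The $\psi_j$ and $\psi'_j$ together define $y(\Gamma)$ near $\bar y$, with independent gradients.

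Consider the compact set $\{y:\omega(v)\ge0,\ R^2+1-\|y\|^2\ge0\}$. On it, $F+\sum(\psi'_j)^2$ is nonnegative and vanishes only at $\bar y$, where its Hessian is positive definite. This remains true after subtracting $\varepsilon\|y-\bar y\|^2$, for small $\varepsilon>0$. Apply (S), and then use the relations $\psi_j=\psi_j'=0$, $\omega=\sum b_j^2$ and $\|y\|^2=R^2$. We get

$$L/L_0=\varepsilon\|y-\bar y\|^2+\sigma(y)\quad\text{in }\mathcal A_{\mathbf R}, \tag{3.4}$$

where $\sigma$ is a sum of squares of real polynomials. Evaluation at $p$ shows that these polynomials vanish at $\bar y$.

Let $D\ge1$ bound their degrees and those of the $\psi_j,\psi'_j$. Multiply the first term on the right of (3.4) by $\big((1+\|y\|^2)/(1+R^2)\big)^{D-1}$, which equals 1 in $\mathcal A$. That term becomes a positive combination of the squares of all $(y_i-\bar y_i)y^\alpha$ with $|\alpha|<D$. Thus

$$L/L_0=\sum_m\theta_m(y)^2\quad\text{in }\mathcal A_{\mathbf R}, \tag{3.5}$$

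where the $\theta_m$ span the space of all real polynomials of degree at most $D$ that vanish at $\bar y$.

*Step 3: a strictly convex quadratic.* Let $u(\cdot)$ have the components $u_{j\alpha}:=a_jy^\alpha$, for $0\le j\le s$ and $|\alpha|\le D$. For a polynomial $\theta$ of degree at most $D$, let $u_j[\theta]$ be the linear form in the variables $u$ obtained by replacing each $y^\alpha$ with $u_{j\alpha}$. Under the substitution $u=u(z)$ it becomes $a_j\theta(y)$. Put

$$B(u):=\sum_{j,m}u_j[\theta_m]^2+\big(u_0[1]-1\big)^2+\sum_j\Big(u_j[1]-\sum_iu_i[v_{ij}]\Big)^2 .$$

Since $\sum_ia_iv_{ij}=a_j$, formula (3.5) gives $B(u(z))=L(z)$ in $\mathcal A_{\mathbf R}$.

Suppose that $B(u)=0$ for a real vector $u$. The first sum forces $u_j[\theta]=\tau_j\theta(\bar y)$ for all $\theta$, with some reals $\tau_j$. The last sum forces $(\tau_j)$ to be a multiple of $(a_j(p))$. The middle term gives $\tau_0=1$, so $u=u(p)$. Being a sum of squares of affine functions with this single zero, $B$ is a positive definite quadratic form in $u-u(p)$.

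*Step 4: coefficients in $k$.* Let $\mathcal V$ be the $k$-space of the polynomials which vanish on $W$ and are the sum of a linear form in $z$ and a polynomial of degree at most 2 in $u$. It contains

$$u_0[1]-1,\qquad u_j[y^\alpha y_i]-u_j[y^\alpha]\,u_0[y_i]\quad(|\alpha|<D), \tag{3.6}$$

$$u_j[1]\,u_0[v_{00}]-u_0[v_{0j}],\qquad z_i-\sum_ju_j[1]\,u_j[v_i], \tag{3.7}$$

$$u_0[\psi_j],\qquad u_0[\psi'_j]. \tag{3.8}$$

Let $(\dot z,\dot u)$ be orthogonal to the gradients at $\bar w$ of all these polynomials, and put $\dot y_i:=\dot u_0[y_i]$. By (3.6), $\dot u_0[\theta]=\langle\nabla\theta(\bar y),\dot y\rangle$. By (3.8), $\dot y$ is then tangent to $y(\Gamma)$. Since $\bar v_{00}\ne0$, (3.7) and (3.6) determine $(\dot z,\dot u)$ from $\dot y$. Such vectors therefore form a space of dimension at most $\ell-1$. Consequently the gradients of the members of $\mathcal V$ span the whole normal space of $W$ at $\bar w$, which has dimension $M+1$.

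The kernel of a linear map commutes with extension of scalars. Hence the identity $B(u(z))=L(z)$ in $\mathcal A_{\mathbf R}$ shows that $q^*:=B(u)-L(z)$ lies in the real span $\mathcal V_{\mathbf R}$ of $\mathcal V$. Its gradient at $\bar w$ is $(\nabla f(p),0)\ne0$.

Choose a basis of the normal space whose vectors are close to this gradient and have it as their mean. They are the gradients of members of $\mathcal V_{\mathbf R}$ close to $q^*$. Approximate these members by $q_0,\dots,q_M\in\mathcal V$. Independence, the positivity in (3.3), and positive definiteness of the Hessian in $u$ are open conditions, so the $q_i$ have all the required properties. □

**Theorem 4.** *Let $p\in Z$ be an ordinary point. The following statements are equivalent:*

*(i) some image over $k$ coincides with $\{f\ge0\}$ near $p$;*

*(ii) some quadratic image over $k$ coincides with $\{f\ge0\}$ near $p$;*

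*(iii)* (H$_1$) *and* (H$_2$) *hold at $p$.*

*Proof.* By Theorem 3, only (iii)⇒(ii) remains. For $d\in\Lambda\cap k^\ell$, the polynomial $\langle\nabla f,d\rangle$ vanishes on $\Gamma$. It is divisible by $f$ and has smaller degree, so it is zero. By (H$_2$), a linear change of coordinates over $k$ makes $f$ independent of $\dim\Lambda$ variables. These can be confined to a box and discarded. We may thus assume that the curvature form at $p$ is nondegenerate.

Put $\nu:=\nabla f(p)$. By the inverse function theorem there are $\eta_0,\kappa>0$ with the following property. For $\|\eta\|\le\eta_0$, the vector $\nu+\eta$ is a positive multiple of $\nabla f(z_\eta)$, where $z_\eta\in\Gamma$ and $\|z_\eta-p\|\le\kappa\|\eta\|$. Using (H$_1$) first at $z_\eta$ and then at $p$, we find

$$\langle\nu+\eta,z-p\rangle\le\langle\nu+\eta,z_\eta-p\rangle\le\kappa\|\eta\|^2\qquad\forall z\in Z .$$

Take $\eta$ in the direction of $z-p$, with length $\min\{\eta_0,\|z-p\|/(2\kappa)\}$. This yields (3.2), so Lemma 3 applies.

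Near $\bar w$, the common zeros of the $q_i$ form a manifold of dimension $\ell-1$. It contains the graph of $u(\cdot)$ over $\Gamma$, and so coincides with it. Since the $q_i$ are part of a local coordinate system, (3.3) gives

$$f(z)=\sum_{i=0}^M\lambda_i(z,u)\,q_i(z,u), \tag{3.9}$$

with smooth positive functions $\lambda_i$, on a small rational box around $\bar w$. Let $T$ be the subset of this box defined by the concave inequalities $-q_i\le0$. Then $f\ge0$ on $T$, with equality only on $W$.

Conversely, choose $d=(d_z,d_u)$ with $\langle\nabla q_i(\bar w),d\rangle=1$ for all $i$. By (3.3), $\langle\nu,d_z\rangle>0$. Hence every point of $\{f\ge0\}$ near $p$ has the form $z+td_z$, with $z\in\Gamma$ near $p$ and small $t\ge0$. It is the projection of $(z,u(z))+td$, which belongs to $T$. □

The local representations can be joined by means of the penalty function used in [2].

**Corollary 1.** *Let $X$ be a polytope defined over $k$. Suppose that every zero of $f$ in $X$ is an ordinary point of $Z$ at which* (H$_1$) *and* (H$_2$) *hold. Then $\{z\in X:f(z)\ge0\}$ is a quadratic image over $k$.*

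*Proof.* We may assume that the set is non-empty. By Theorem 4 and compactness, it is a finite union of non-empty quadratic images $\pi_j(T_j)$, obtained by intersecting it with small rational boxes. For a large integer $\beta$, this union is the projection on $z$ of the concave system

$$x_j\in T_j,\quad\|z-\pi_jx_j\|_\infty\le\beta(1-s_j)\ \ \forall j,\qquad s\ge0,\quad e^Ts=1,\quad s^T(e-s)\le0 .\qquad\square$$

The same quadratics settle the corresponding question for smooth convex bodies. Bodies of the kind considered below have semidefinite representations [6], and even second-order cone representations [16]. For representations by convex polynomials there is an exact obstruction.

**Corollary 2.** *Let $Q\subset\mathbf R^\ell$, $\ell\ge2$, be a compact convex body whose boundary lies in $Z$ and has nondegenerate curvature form everywhere. Then $Q$ is a projection of a set defined by finitely many inequalities $q\le0$, with $q$ a convex polynomial over $k$, if and only if $Z\subseteq Q$. In that case convex quadratics suffice.*

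*Proof.* The boundary $\partial Q$ is a connected open subset of $Z$. Choose the sign of $f$ so that $\nabla f$ points outward. Then $Z\subseteq Q$ means that (H$_1$) holds all along $\partial Q$. Necessity follows from Remark 2, applied to generic points as in Theorem 3.

Conversely, let $p\in\partial Q$ and take the $q_i$ from the proof of Theorem 4. The projection $Q_p$ of $\{q_0,\dots,q_M\le0\}$ is convex and contains $Z$, hence $Q$. For $z\in\partial Q$ near $p$, (3.9) expresses $(\nabla f(z),0)$ as a positive combination of the $\nabla q_i(z,u(z))$. By convexity, $Q_p$ lies in the supporting halfspace of $Q$ at $z$. Since $\partial Q$ is compact, $Q$ is the intersection of finitely many sets $Q_p$. Using separate variables $u$ for each of them gives the representation. □

## 4. Vector optimization and optimal values

Let $C=\mathbf R^\ell_+\setminus\{0\}$, and consider the problem

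$$\min\nolimits_C\ c(x),\qquad x\in T, \tag{4.1}$$

where $c_1,\dots,c_\ell\in k[x]$ are concave and $T$ is defined by a concave system over $k$. A point $y\in T$ is a vector minimum point if no $x\in T$ satisfies $c(y)-c(x)\in C$. The *Pareto frontier* is the set of values of $c$ at these points. When $T$ is a polytope, (4.1) is problem (4.9) of [2] with polynomial criteria.

In that case Theorem 1 provides a substitute for the vertex property. For rational criteria of degree at most $\delta$ on a rational polytope, each rational point of the frontier is attained at a point of odd degree at most $\delta^{\ell-1}$, whatever $n$ is. With two quadratic criteria it is attained at a rational point. With three it need not be, by Example 1.

**Theorem 5.** *Let $p\in Z$, and let all components of $\nabla f(p)$ be positive. If the frontier of a problem (4.1) over $k$ contains a neighbourhood of $p$ in $Z$, then* (H$_1$) *and* (H$_2$) *hold at $p$. Conversely, suppose that they hold and that $p$ is ordinary. Then $Z$ coincides near $p$ with the frontier of a problem (4.1) over $k$ with linear criteria, constraints of degree at most 2, and compact $T$.*

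*Proof.* The set $E:=c(T)+\mathbf R^\ell_+$ is an image, since it is the projection of $\{(x,z):x\in T,\ c(x)-z\le0\}$. Every point near $p$ can be written as $z+te$, with $z\in\Gamma$ and $t$ of the same sign as $f$ at that point. If $t\ge0$, the point belongs to $E$. If $t<0$, it does not, because $z$ is on the frontier. So Theorem 3 applies.

For the converse, let $X$ be a small rational box around $p$ on which $\nabla f$ is positive. By Theorem 4, $X\cap\{f\ge0\}$ is a quadratic image $\pi(T)$. Its minimal points in the interior of $X$ are exactly the zeros of $f$. Take $c=\pi$. □

**Example 2.** No arc of the curve $z_1^3+z_2^3=1$ in the positive quadrant lies on the frontier of a problem (4.1), whatever the number of variables, the number of constraints and the degrees. Indeed, the curve goes to infinity in both directions $\pm(1,-1)$, so (H$_1$) would force the arc to be straight. The function $1-z_1^3-z_2^3$ is concave on the quadrant. Concavity on the whole space is therefore essential to our necessary conditions.

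**Example 3.** Let $f=z_2+z_1^4-2z_1^2+2z_1$. For $z_1>1/\sqrt3$, the gradient and the curvature form are positive. For $z,z'\in Z$ with first coordinates $s$ and $t$,

$$\langle\nabla f(z),z'-z\rangle=-(t-s)^2\big((t+s)^2+2s^2-2\big).$$

Hence the curve is locally the frontier of a concave quadratic problem where $z_1>1$. Where $1/\sqrt3<z_1\le1$, it is not locally the frontier of any problem (4.1).

**Example 4.** Nonlinear constraints cannot be dropped from the converse in Theorem 5. The positive part of the unit sphere, $\ell\ge2$, is the frontier of $c(x)=x$ under $x\ge0$ and $1-\|x\|^2\le0$. Suppose that an open piece of it lay on the frontier of a problem (4.1) with $T$ a polyhedron.

Take a point $z$ of this piece which is generic over the field $k_0$ generated by the data. By Theorem 1, $z=c(x)$ for some $x\in T$ of odd degree over $k_0(z)$. Let $A$ be the affine space defined by the constraints active at $x$. The function $\|c\|^2$ has a local minimum on $A$ at $x$, so $x$ is stationary for $\langle z,c\rangle$ on $A$.

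Now $-z$ is a real conjugate of $z$. Extending the embedding as in Theorem 2, we get a second stationary point $x'\in A$, with $c(x')=-z$. The concave function $\langle z,c\rangle$ would then have the two critical values $1$ and $-1$ on $A$, which is impossible.

The case $\ell=1$ gives the arithmetic classification.

**Theorem 6.** *(i) A real number is the attained minimum of a rational concave polynomial subject to a rational concave system if and only if it is algebraic and is the largest real root of its minimal polynomial.*

*(ii) A subfield of $\mathbf R$ is generated by the coordinates of the unique solution of some rational concave system if and only if it is a number field with exactly one real embedding.*

*In both cases constraints of degree at most 2 on a box suffice, and in (i) the objective can be taken linear.*

*Proof.* (i) If $\alpha$ is such a minimum, then $[\alpha,+\infty)$ is an image over $\mathbf Q$. By Theorem 2, no real conjugate of $\alpha$ exceeds it. This also excludes transcendental $\alpha$, for which $\alpha+1$ is a conjugate.

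Conversely, let $\alpha$ be the largest real root of its monic minimal polynomial $f$. Then $f'(\alpha)>0$, (H$_1$) holds, $\Lambda=\{0\}$, and $\alpha$ is ordinary. The function $z$ has minimum $\alpha$ on the set $T$ built in Theorem 4, provided the box is small.

(ii) Necessity follows from Theorem 1. Let $\mathbf Q(\alpha)$ have one real embedding, and let $f$ be the minimal polynomial of $\alpha$. Then $Z=\{\alpha\}$, so the construction of Theorem 4 applies both to $f$ and to $-f$. Join the two systems, with a common variable $z$ and separate variables $u$. By (3.9), a solution has $f(z)=0$, and both of its parts lie on the corresponding graphs $W$. There is thus exactly one solution. Its coordinates are $\alpha$ and rational functions of $\alpha$ over $\mathbf Q$. □

**Corollary 3.** *Let $P$ be a rational polytope with more than one point, let $N\ge2$, and put*

$$m_N:=\max_{x_1,\dots,x_N\in P}\ \min_{i<j}\|x_i-x_j\| .$$

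*Then $m_N$ is algebraic, and no real conjugate of it has smaller absolute value. Some optimal configuration has its coordinates in an extension of $\mathbf Q(m_N^2)$ of odd degree.*

*Proof.* The number $-m_N^2$ is the minimum of $-t$ under the concave system $x_i\in P$, $t-\|x_i-x_j\|^2\le0$ for $i<j$. If $m'$ is a real conjugate of $m_N$, then Theorem 6(i) gives $-m'^2\le-m_N^2$. For the last claim, fix $t=m_N^2$ and apply Theorem 1 over $\mathbf Q(m_N^2)$. □

For the unit square this is the classical problem of packing equal circles. The exact values in [17] are presented as first positive roots of integer polynomials; for instance $m_7=4-2\sqrt3$. Corollary 3 shows that the minimal polynomial has this property for every $N$, without any knowledge of the optimal packing.

## 5. Further developments

Theorem 4 says nothing about singular boundary points, or about non-ordinary points at which (H$_1$) and (H$_2$) hold. A classification of all images would have to treat them, and quadratics may be weaker than polynomials of higher degree there.

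Example 4 shows that problem (4.1) over a polytope obeys further restrictions. We have not characterized its frontiers.

Lemma 3 gives no useful bound on the number of auxiliary variables. Such bounds would be needed to combine the construction with the cutting methods outlined in [2], or to draw from it conclusions about computational complexity.

## References

1. M. Abrahamsen, T. Miltzow and N. Seiferth, *Framework for ∃ℝ-completeness of two-dimensional packing problems*, arXiv:2004.07558.
2. C. Antoni and F. Giannessi, *On the equivalence, via relaxation–penalization, between vector generalized systems*, Acta Math. Vietnam. **22** (1997), 567–588.
3. D. Bienstock, A. Del Pia and R. Hildebrand, *Complexity, exactness, and rationality in polynomial optimization*, arXiv:2011.08347.
4. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998 (general reference for real fields and Tarski's principle).
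5. F. Giannessi and F. Niccolucci, *Connections between nonlinear and integer programming problems*, Symposia Mathematica, Academic Press, London, 1976, 161–176.
6. J. W. Helton and J. Nie, *Sufficient and necessary conditions for semidefinite representability of convex hulls and sets*, SIAM J. Optim. **20** (2009), 759–791.
7. R. J. Hillestad and S. E. Jacobsen, *Reverse convex programming*, Appl. Math. Optim. **6** (1980), 63–78.
8. J. B. Lasserre, *Convex sets with semidefinite representation*, Math. Program. **120** (2009), 457–477.
9. M. Marshall, *Positive Polynomials and Sums of Squares*, Amer. Math. Soc., Providence, 2008.
10. T. Miltzow and R. F. Schmiermann, *On classifying continuous constraint satisfaction problems*, arXiv:2106.02397.
11. N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Math. **1346**, Springer, 1988, 527–543.
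12. J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim. **20** (2009), 485–502.
13. A. Prestel and C. N. Delzell, *Positive Polynomials*, Springer, Berlin, 2001.
14. M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res. **17** (1969), 680–684.
15. C. Scheiderer, *Sums of squares on real algebraic curves*, Math. Z. **245** (2003), 725–760.
16. C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, preprint, 2025.
17. P. G. Szabó, M. Cs. Markót, T. Csendes, E. Specht, L. G. Casado and I. García, *New Approaches to Circle Packing in a Square*, Springer, New York, 2007.
18. H. Tuy, *Concave programming under linear constraints*, Soviet Math. **5** (1964), 1437–1440.
19. S. A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett. **36** (1990), 73–77.
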